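# Geometrically Uniform Codes at High SNR: The Sphere-Packing Exponent and the PSK Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest rate of finite geometrically uniform (GU) codes on the power-constrained additive white Gaussian noise (AWGN) channel, up to a term that vanishes as the signal-to-noise ratio (SNR) $s$ grows. If the frame-error rate (FER) must vanish along some sequence of lengths, this rate is $\frac12\ln(s/\ln s)+\lambda+o(1)$ nats per real dimension. Here $\lambda=\limsup_b\frac1b\ln(2^b\Delta_b)$, and $\Delta_b$ is the optimal sphere-packing density in $\mathbb R^b$. The constant term is therefore zero if and only if Minkowski's packing bound is exponentially tight. If the FER must decay exponentially, the rate is $\frac14\ln(4\pi s/e)+o(1)$, which coded phase-shift keying (PSK) already attains. The converses hold for all finite groups and use published consequences of the classification of finite simple groups.

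**Index Terms:** Coding theorem, geometrically uniform codes, group codes, permutation modulation, sphere packing.

## I. Introduction

Slepian's group codes [2] are the orbits of finite groups of orthogonal matrices. Up to translation, they are the finite GU codes of Forney [3]. As with linear codes, their error probability does not depend on the transmitted word. Commutative group codes amount to coded phase modulation [4], [5], so they are limited by the PSK capacity computed by Wyner [6]. Como and Fagnani [7] found the capacity of Abelian group codes on a fixed symmetric channel. Non-commutative groups can also permute amplitudes, as in permutation modulation [8], and these bounds do not cover them. Green [9] and Sah, Sawhney and Zhao [10] studied arbitrary finite orbits, but bounded their width rather than their rate.

Wang, Meng and Ma [1] proved that systematic Bernoulli generator matrix codes achieve the capacity of binary-input symmetric channels in FER, with an exponentially small error bound. This strengthened an earlier result on the bit-error rate (BER). Their proof fixes the transmitted codeword and dispenses with pairwise independence, and they suggest that this should extend to GU codes over AWGN channels. We determine, at high SNR, how large a rate any such extension can reach. There are three contributions.

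1) **Coding Theorem for Vanishing FER:** We find the GU capacity including its constant term, which is the exponent $\lambda$ of the unrestricted sphere-packing problem.

2) **Coding Theorem for Exponentially Small FER:** We show that in this regime the rate gained over PSK by non-commutative groups tends to zero as $s\to\infty$.

3) **Structure of Finite Orthogonal Groups:** We decompose an arbitrary finite orthogonal group at an arbitrarily small cost in rate. This is what allows the constant terms to be identified.

Our construction is a vector form of permutation modulation. Its analysis by cycles resembles those for database alignment [11] and bee identification [12]. The decomposition follows Green's separation of primitive and imprimitive groups [9]. The principle that large permutation groups contain elements of small support is classical; see [13].

Section II sets up the problem, and Section III states the results. Section IV proves the coding theorems, Section V proves the structure theorem, and Section VI concludes.

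Logarithms are natural, $|x|$ is the Euclidean norm, and $Q$ is the Gaussian tail function. A set is $\delta$-separated if distinct points are at distance at least $\delta$. For $K\le O(b)$, the group $K\wr\mathrm{Sym}_t$ acts on $(\mathbb R^b)^t$ by permuting the $t$ blocks and applying an element of $K$ to each.

## II. The Framework

### A. Problem Statement

The channel is $Y=X+Z$, where $Z$ is standard Gaussian in $\mathbb R^n$. A GU code of SNR $s$ is an orbit $\mathscr C=Hx$, with $H\le O(n)$ finite and $|x|^2\le ns$. Every finite GU signal set is an orbit once its centroid is moved to the origin, and this move does not increase its average energy.

The rate is $\frac1n\ln|\mathscr C|$, and the FER refers to maximum-likelihood decoding. Every codeword has a neighbour at the minimum distance $d_{\min}$, so
$$\mathrm{FER}\ge Q(d_{\min}/2).\tag{1}$$

Let $C_{\rm GU}(s)$ be the supremum of the rates of sequences of GU codes with $n\to\infty$ and $\mathrm{FER}\to0$. A sequence need not contain every length. Define $C^{\exp}_{\rm GU}(s)$ in the same way, requiring $\mathrm{FER}\le e^{-cn}$ for some $c>0$. Put
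$$\lambda=\limsup_{b\to\infty}\frac1b\ln(2^b\Delta_b).$$
The bounds of Minkowski and of Kabatiansky and Levenshtein [14] give $0\le\lambda<0.28$.

### B. Capacity of a Signal Set

For a bounded set $S$, let $\mathcal I(S)$ be the supremum of $I(X;X+Z)$ over inputs with values in $S$. It is monotone in $S$ and invariant under isometric embeddings. By Fano's inequality,
$$(1-\mathrm{FER})\ln|\mathscr C|\le\mathcal I(\mathscr C)+\ln2.\tag{2}$$

**Lemma 1.**

(a) We have $\mathcal I(S)\le\ln|S|$, $\ \mathcal I(S_1\times S_2)\le\mathcal I(S_1)+\mathcal I(S_2)$, and $\mathcal I(\bigcup_{i\le M}S_i)\le\ln M+\max_i\mathcal I(S_i)$. In particular, $\mathcal I(Hx)\le\ln[H:G]+\mathcal I(Gx)$ for $G\le H$.

(b) A ball of radius $r$ in $\mathbb R^m$ has $\mathcal I\le\frac m2\ln(1+r^2/m)\le\frac12r\sqrt m$.

(c) If every point of $S'$ is within distance $1$ of a point of $S$, then $\mathcal I(S')\le\mathcal I(\sqrt2S)+1$.

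(d) Let $0\le\nu\le d$ and $s\ge1$. A set covered by $c(1+r)^{\nu/2}$ unit balls has $\mathcal I\le\frac\nu4\ln s+\frac{r^2}{4s}+c'$, where $c'$ depends only on $c$ and $d$.

*Proof:* Parts (a) and (b) are standard. For (c), write the input as $X'+E$ with $X'\in S$ and $|E|\le1$. Send the two terms separately, each with noise variance $1/2$. The sum of the outputs simulates the original channel, so (a) and (b) apply. Part (d) follows from (a), (c) and $\ln(1+r)\le\frac12\ln s+r/\sqrt s$. ∎

### C. Known Results

**F1** (Jordan; Collins [15]). A finite subgroup of $U(m)$ has a normal Abelian subgroup of index at most $J(m)$. Here $J\ge2$ is integer-valued and nondecreasing, and $\ln J(m)=O(m\ln 2m)$. Hence any quotient of such a group that has no nontrivial normal Abelian subgroup has order at most $J(m)$.

**F2** (Maróti [16]). A primitive subgroup of $\mathrm{Sym}_t$ not containing $\mathrm{Alt}_t$ has order less than $50t^{\sqrt t}$.

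**F3** (Green [9, Prop. 4.2]). Let $m$ be large. If the scalars of a finite primitive subgroup of $U(m)$ have index at least $e^{m/\ln m}$, then the group has a normal subgroup $\mathrm{Alt}_t$ with $t=\Omega(m/\ln^4m)$.

**F4** (see [9, App. A]). For $t\ge15$, $\mathrm{Aut}(\mathrm{Alt}_t)=\mathrm{Sym}_t$. The only nontrivial irreducible representation of $\mathrm{Alt}_t$ of dimension below $t(t-3)/2$ is the standard one, of dimension $t-1$.

**F5** (Talagrand [17, Sec. 3.1]). Let $T$ be a random subset of a finite set, with elements included independently. Let $\mathcal D$ be a family with $\Pr\{T\in\mathcal D\}\ge\mu$. With probability at least $1-2^{-k}\mu^{-2}$, all but at most $k$ elements of $T$ are covered by two members of $\mathcal D$.

**F6** (Wyner [6]). A circle of radius $r$ has capacity $\chi(r)=\frac12\ln(2\pi r^2/e)+o(1)$ as $r\to\infty$.

An Abelian orthogonal group splits the space into invariant lines and planes. By F1, an orbit $Gy$ in dimension $m\le d$ is therefore covered by $O_d((1+|y|)^{m/2})$ unit balls. Lemma 1(d) gives
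$$\mathcal I(Gy)\le\frac m4\ln s+\frac{|y|^2}{4s}+O_d(1).\tag{3}$$

## III. Main Results

### A. Coding Theorem for Vanishing FER

**Theorem 1.** As $s\to\infty$,
$$C_{\rm GU}(s)=\frac12\ln\frac{s}{\ln s}+\lambda+o(1).$$

Thus the constant term is zero exactly when $\Delta_b=2^{-b+o(b)}$. Although the codes are homogeneous, the packings defining $\lambda$ are arbitrary.

### B. Coding Theorem for Exponentially Small FER

**Theorem 2.** As $s\to\infty$,
$$C^{\exp}_{\rm GU}(s)=\frac14\ln\frac{4\pi s}{e}+o(1).$$
The upper bound holds for every sequence of GU codes with $\mathrm{FER}\to0$ and $d_{\min}^2\ge\sqrt n$.

**Remark:** There is no loss if errors are counted per label bit. Concatenate all $t=2^j$ words of a good short code, and let $\mathrm{Sym}_t$ permute them. Label a codeword by its list of indices, which takes $tj=(1+o(1))\log_2t!$ bits, and decode the blocks separately. This approaches $\frac12\ln(1+s)$. So vanishing BER, vanishing FER and exponentially small FER, which give one capacity in [1], give three different capacities here at high SNR.

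### C. Structure of Finite Orthogonal Groups

Let $V\subseteq\mathbb R^n$ be invariant under a finite group $G\le O(n)$. Suppose $V$ is embedded isometrically and equivariantly in an orthogonal representation $W_1\oplus\dots\oplus W_t$ of $G$. Suppose also that the *blocks* $W_j$ are orthogonal, have dimension $b$, and are permuted by $G$. An element is *local* on a set of blocks if it acts trivially on all other blocks and on $V^\perp$.

**Definition 1.** The space $V$ is a *wreath component* if $\dim V\ge(t-1)b$ and every 3-cycle of blocks is induced by an element local on those three blocks.

We write $x_V$ for the projection of $x$ on $V$, and $x_j$ for the component of $x_V$ in $W_j$.

**Theorem 3.** For every $\epsilon>0$ and $t_0$ there is a $d$ with the following property. Every finite $H\le O(n)$ has a subgroup $G$ of index at most $e^{\epsilon n}$ for which $\mathbb R^n$ is an orthogonal sum of invariant subspaces of two kinds: subspaces of dimension at most $d$, and wreath components with $t\ge t_0$ and $b\le\ln^2t$.

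## IV. Proof of the Coding Theorems

### A. Packings in a Ball

**Lemma 2.** The largest size $N$ of a $\delta$-separated subset of a ball of radius $r$ in $\mathbb R^b$ satisfies
$$\tfrac12\,2^b\Delta_b(r/\delta)^b\le N\le e\,2^b\Delta_b(1+r/\delta)^b.$$

*Proof:* For the lower bound, average over translates of the ball in a nearly optimal packing, as in [18].

For the upper bound we use Matérn-type thinning. Centre copies of the set at the points of a Poisson process of intensity $1/\mathrm{vol}\,B(r+\delta)$. Keep a point if no other centre is within $r+\delta$ of it, which has probability $1/e$. The kept points are $\delta$-separated and have intensity $N/(e\,\mathrm{vol}\,B(r+\delta))$. This is at most $\Delta_b/\mathrm{vol}\,B(\delta/2)$. ∎

### B. Achievability in Theorem 1

Fix $0<\epsilon<1/10$, and let $s$ be large in terms of $\epsilon$. Stacking layers gives $\Delta_{b+1}=\Omega(\Delta_b/\sqrt b)$, so we may let $b\to\infty$ through even values that realize $\lambda$. Put
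$$D=(1+8\epsilon)b\ln s,\qquad r=\sqrt D/\epsilon,\qquad \varrho=\sqrt{bs}-r.$$
Choose a prime $q$ between $s^{(1/4-\epsilon)b}$ and twice this number.

*The phase group.* Let $K$ be generated by the map that rotates the $l$th coordinate plane by $2\pi a_l/q$. The $a_l$ are independent and uniform on $\{1,\dots,q-1\}$. Call $z$ *bad* if $|kz-z|\le4r$ for some $k\in K\setminus\{1\}$. For $z$ uniform in the ball of radius $\varrho$, and $\gamma=\frac12-\epsilon$,
$$\Pr_z\{|kz-z|\le4r\}\le\min\left\{1,\frac{(4r/\varrho)^b}{|\det(k-1)|}\right\}\le\left(\frac{(4r/\varrho)^b}{|\det(k-1)|}\right)^{\gamma}.$$

The determinant is a product of $b/2$ independent factors $|2\sin(\pi a/q)|^2$. Since $2\gamma<1$, the mean of $|2\sin(\pi a/q)|^{-2\gamma}$ is at most a constant $c_\epsilon$. On average over $K$, the probability that $z$ is bad is therefore at most
$$q\,c_\epsilon^{b/2}(4r/\varrho)^{\gamma b}\le2\big(c'_\epsilon s^{-\epsilon/2}\ln s\big)^b\le\tfrac14 .$$
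Fix a group $K$ for which this probability is at most $1/4$.

*An invariant packing.* Take a largest $\sqrt D$-separated set $\mathcal P$ in the ball of radius $r$. Choose independent uniform centres $z_1,\dots,z_M$ in the ball of radius $\varrho$, where
$$M=\left\lfloor\frac1{4q}\Big(\frac{\varrho}{r+\sqrt D}\Big)^b\right\rfloor .$$
For $v\in\mathcal P$, keep $y=z_i+v$ if $z_i$ is not bad and $|y-kz_{i'}|>r+\sqrt D$ for all $i'\ne i$ and $k\in K$. Each point is kept with probability at least $1/2$. By Lemma 2, some outcome leaves points $x_1,\dots,x_t$ with
$$tq\ge\frac1{32}\,2^b\Delta_b\Big(\frac{\varrho}{(1+\epsilon)\sqrt D}\Big)^b.\tag{4}$$

By the triangle inequality, the $tq$ points $kx_j$ are at mutual distance at least $\sqrt D$. Each orbit $Kx_j$ is $\sqrt{2D}$-separated, and $|x_j|^2\le bs$. Comparing volumes gives $tq\le(1+2\sqrt{bs/D})^b\le s^{b/2}$, so $t\le s^{(1/4+\epsilon)b}$.

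*The code.* Let $\mathscr C$ be the orbit of $(x_1,\dots,x_t)$ under $K\wr\mathrm{Sym}_t$. It has $t!\,q^t$ words of length $tb$. By (4), its rate is at least $\frac12\ln(s/\ln s)+\lambda-O(\epsilon)$ for large $b$.

*The error probability.* Let $\mathcal B=\bigcup_jKx_j$. A half-open cube of side $\sqrt{D/b}$ contains at most one point of $\mathcal B$. Hence
$$\sum_{v\in\mathcal B}e^{-b|v-x_j|^2/D}\le\Big(2\sum_{i\ge0}e^{-i^2}\Big)^b\le3^b.$$
With $\sigma=(3e)^be^{-D/8}$, the two separation properties give
$$\sum_{v\in\mathcal B\setminus\{x_j\}}e^{-|v-x_j|^2/8}\le\sigma,\qquad\sum_{v\in Kx_j\setminus\{x_j\}}e^{-|v-x_j|^2/8}\le\sigma^2 .$$

The log-likelihood gain of a competitor $(k_jx_{\pi(j)})_j$ is a sum over the cycles of $\pi$. An error requires a cycle with nonzero displacement and nonnegative gain. Apply the Bhattacharyya bound to cycles of length one and of length $\ell\ge2$:
$$\mathrm{FER}\le t\sigma^2+t\sum_{\ell\ge2}\sigma^\ell\le3t\sigma^2\le3\big(9e^2s^{-\epsilon}\big)^b\to0 .\qquad∎$$

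### C. Codes with Large Minimum Distance

**Lemma 3.** Let $V$ be a wreath component, and let $Gx$ be $\delta$-separated. Let $S$ be a set of blocks with $|x_j|^2<\delta^2/12$. Then $(x_j)_{j\in S}$ lies in a subspace of dimension at most $2b$ that is invariant under the stabilizer of $S$.

*Proof:* We may assume $|S|\ge3$. An element local on three blocks of $S$ moves $x$ by less than $\delta$, so it fixes $x$. These elements generate a group that is transitive on $S$ and normalized by the stabilizer of $S$. Its fixed vectors in $\bigoplus_{j\in S}W_j$ are determined by one component, and they form the required subspace. ∎

**Lemma 4.** For every $\epsilon>0$ there are $d$ and $n_0$ with the following property. Let $n\ge n_0$, $|x|^2\le n\ln n$ and $d_{\min}^2(Hx)\ge\sqrt n$. Then some $G\le H$ of index at most $e^{2\epsilon n}$ has $Gx$ contained in an orthogonal sum of invariant subspaces of dimension at most $d$.

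*Proof:* Apply Theorem 3, with $t_0$ so large that $\ln J(2b)\le\epsilon(t-1)/2$ in every wreath component. Call a block *heavy* if $|x_j|^2>n^{1/3}$. There are at most $n^{2/3}\ln n$ heavy blocks in total.

Pass to a subgroup that preserves each heavy block and is Abelian on it. By F1, this costs index $e^{o(n)}$. In each wreath component, Lemma 3 places the rest of $x_V$ in an invariant subspace of dimension at most $2b$. Making the group Abelian on all these subspaces costs index at most $e^{\epsilon n/2}$. The span of each $Gx_V$ now splits into lines and planes. ∎

Take $\epsilon=1$ and use (3). This gives an absolute constant $c_0$ such that, for $s\ge1$ and $n$ large in terms of $s$,
$$d_{\min}^2(Hx)\ge\sqrt n\quad\Longrightarrow\quad\mathcal I(Hx)\le\frac n4\ln s+\frac{|x|^2}{4s}+c_0n.\tag{5}$$
No energy restriction is needed in (5), since Lemma 1(b) covers $|x|^2\ge4s^2n$.

### D. Proof of Theorem 2

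*Achievability.* Linear codes over $\mathbb F_p$, mapped to $p$-PSK of radius $\sqrt{2s}$, are GU. Their cosets are congruent to them. They therefore have a positive error exponent at all rates below the uniform-input mutual information [19, Ch. 6]. Letting $p\to\infty$ gives $\frac12\chi(\sqrt{2s})$ per real dimension, and F6 applies.

*Converse.* By (1), exponentially small FER implies $d_{\min}^2\ge\sqrt n$ for large $n$. Fix $\epsilon$, then a large $s$, and let $n\to\infty$. By F6,
$$a(s):=\frac14+\frac12\sup_r\Big(\chi(r)-\frac{r^2}{4s}\Big)=\frac14\ln\frac{4\pi s}e+o(1).$$
Splitting into lines and planes shows that an Abelian orbit in dimension at most $n$, with energy at most $ns$, has $\mathcal I\le na(s)$.

Take $G$ and the subspaces $V_j$ from Lemma 4, and restrict $G$ to their sum. In this proof, $G_j$ and $x_j$ denote the components on $V_j$. Put $d_j=\dim V_j$, $J=J(d)$ and $\gamma=\epsilon/(4\ln J)$. By (2) and Lemma 1(a), it suffices to prove
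$$\mathcal I(Gx)\le n(a(s)+2\epsilon).\tag{6}$$

Call $j$ *deficient* if $G_jx_j$ is covered by $c_\epsilon(1+|x_j|)^{(d_j-1)/2}$ unit balls. Here $c_\epsilon$ is a large constant depending only on $\epsilon$. If at least $\gamma n$ indices are deficient, then (3) and Lemma 1(d) give
$$\mathcal I(Gx)\le\tfrac14(1-\gamma)n\ln s+O_\epsilon(n),$$
which implies (6) for large $s$. We show that either this happens or $G$ has an Abelian subgroup of index at most $e^{2\epsilon n}$.

*Step 1: tori.* Choose a normal Abelian subgroup $A_j\le G_j$ of index at most $J$. Call $j$ *regular* if every real isotypic component of $A_j$ is a plane with a non-real character, on which $x_j$ has nonzero projection.

On each isotypic component, the orbit of $A_j$ lies in one circle or has at most two points. An irregular index needs at most $(d_j-1)/2$ circles, so it is deficient. We may thus assume that fewer than $\gamma n$ indices are irregular.

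For regular $j$, the group $G_j$ permutes the planes and normalizes the torus $\mathbb T_j$ of their rotations. Enlarge $A_j$ to $G_j\cap\mathbb T_j$. Since $\mathbb T_j$ is its own centralizer, $G_j/A_j$ acts faithfully on it by signed permutation matrices.

For every $j$ put $F_j=G_j/A_j$. Let $P$ be the image of $G$ in $\prod_jF_j$. The kernel $A$ is Abelian, so (6) holds if $|P|\le e^{2\epsilon n}$. Assume otherwise.

Let $S$ be the set of regular indices with $|x_j|^2\le n^{1/3}$. It omits at most $\gamma n+o(n)$ indices. The subgroup $P'\le P$ that is trivial outside $S$ therefore has order at least $e^{\epsilon n}$.

*Step 2: elements with small common support.* Put $h=\lceil2\epsilon^{-1}\ln J\rceil$. Include each index of $S$ in a random set $T$ with probability $1/h$. Let $P'_T$ be the subgroup of $P'$ that is trivial on $T$. Then
$$\mathbf E\ln|P'_T|\ge\epsilon n-(n/h)\ln J\ge\epsilon n/2 .$$
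So the expected number of coordinates on which $P'_T$ is nontrivial is at least $2\gamma n$. For at least $\gamma n$ indices $j$, this happens with probability at least $\gamma$.

Fix such a $j$. There is an $f\in F_j\setminus\{1\}$ for which the family
$$\mathcal D=\{T:\text{some element of }P'_T\text{ has }j\text{th component }f\}$$
has probability at least $\gamma/J$. Partition $S$ at random into $h$ classes, each distributed as $T$. Choose $k$ with $h2^{-k}(J/\gamma)^2<1$. By F5, some $2h$ members of $\mathcal D$ cover all but at most $hk$ elements of $S$.

We obtain $g_1,\dots,g_{2h}\in P'$, each with $j$th component $f$. They are simultaneously nontrivial on at most $hk$ coordinates.

*Step 3: a lost phase.* Write $A$ additively, with $P$ acting by conjugation. For $u\in A$, the element $(g_1-1)\cdots(g_{2h}-1)u$ is supported on at most $hk$ indices of $S$. It moves $x$ by squared distance at most $4hk\,n^{1/3}<\sqrt n$, so it fixes $x$. Since $x_j$ is nonzero on every plane, $(f-1)^{2h}u_j=0$.

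The $J!$-th power of any element of $G$ lies in $A$. Hence the integer matrix $J!\,(f-1)^{2h}$ annihilates all of $A_j$. This matrix is nonzero, because $f\ne1$ has finite order.

The angles of every element of $A_j$ thus satisfy one fixed nontrivial integer relation, with coefficients bounded in terms of $\epsilon$. One angle is then determined by the others, up to boundedly many choices. It follows that $G_jx_j$ is covered by $O_\epsilon((1+|x_j|)^{d_j/2-1})$ unit balls. So at least $\gamma n$ indices are deficient, and (6) holds. ∎

### E. Local Moves

Let $V$ be a wreath component with $t\ge15$. Let $T$ consist of any two blocks, numbered $t-1$ and $t$, and put $W'=W_1\oplus\dots\oplus W_{t-2}$.

**Lemma 5.** There are a finite group $K\le O(b)$ and an identification $W'=(\mathbb R^b)^{t-2}$ such that $L=K\wr\mathrm{Sym}_{t-2}$ has the following properties.

(i) Every element of $L$ is the restriction to $W'$ of an element of $G$ that acts trivially on $V^\perp$.

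(ii) Every element of $G$ that stabilizes $T$ restricts to $(k,\dots,k)\ell$, for some $k\in O(b)$ and $\ell\in L$.

*Proof:* Let $K$ consist of the restrictions to $W_1$ of the elements that preserve $W_1$ and are local on $\{1\}\cup T$.

We first show that $g|_{W_1}\in K$ whenever $g$ preserves $W_1$ and is local on $\{1,j\}\cup T$. Take two further blocks $i,i'$ and a local 3-cycle $u$ on $\{1,i,i'\}$. The commutator $gug^{-1}u^{-1}$ is local on $\{1,i,i'\}$ and agrees with $g$ on $W_1$. Now conjugate it by a product of local 3-cycles that avoid block $1$ and carry $\{i,i'\}$ to $T$.

For $2\le j\le t-2$, take $\tau_j$ local on $\{1,j\}\cup T$ and inducing $(1\ j)(t-1\ t)$. Then $\tau_j^2|_{W_1}\in K$. After multiplying $\tau_j$ by an element local on $\{1\}\cup T$, we may assume $\tau_j^2|_{W_1}=1$. Identify $W_j$ with $W_1$ through $\tau_j$. The $\tau_j$ now restrict to plain transpositions, which proves (i).

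For (ii), use (i) to reduce to an element $g$ that restricts to $(k_1,\dots,k_{t-2})$. Conjugation by $g$ shows that $k_1$ normalizes $K$. The commutator $g\tau_jg^{-1}\tau_j^{-1}$ is local on $\{1,j\}\cup T$ and acts on $W_1$ as $k_1k_j^{-1}$. Hence $k_j\in Kk_1=k_1K$. ∎

**Lemma 6.** Fix $0<\epsilon<1/10$ and $s\ge1$. Let $Hx$ have $\mathrm{FER}\le1/2$. Let $V$ be a wreath component of $G\le H$ with $b\le\ln^2t$ and $|x_V|^2\le s^2tb$, where $t$ is large in terms of $\epsilon$ and $s$. Take for $T$ the two blocks of least energy, and put
$$D=4(1-2\epsilon)\ln t .$$
Then $\bigcup_{j\in S}Kx_j$ is $\sqrt D$-separated for some $S\subseteq\{1,\dots,t-2\}$ that omits at most $2t^{1-\epsilon}$ indices.

*Proof:* A *move* is one of the following operations on blocks of $W'$, with $k\in K$:

- replace $x_j$ by $kx_j$, where $0<|kx_j-x_j|^2<D$;
- replace $(x_i,x_j)$ by $(kx_j,k^{-1}x_i)$, where $0<|kx_j-x_i|^2<D$.

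Take a maximal family of moves on disjoint blocks, and let $S$ be the set of untouched blocks. Maximality gives the separation. It remains to show that the number $p$ of moves is less than $t^{1-\epsilon}$.

Suppose not, and transmit $x$. Extend the noise on $V$ by independent noise to all of $\bigoplus_jW_j$, which changes no likelihood ratio. The displacements $v_1,\dots,v_p$ of the moves are nonzero and orthogonal, with $|v_i|^2<2D$. The gains $\Lambda_i=\langle Z,v_i\rangle-|v_i|^2/2$ are therefore independent, and
$$\Pr\{\Lambda_i\ge0\}\ge Q\big(\sqrt{D/2}\big)=t^{-1+2\epsilon-o(1)} .$$
With probability tending to one, at least $t^{\epsilon/2}$ of the gains are nonnegative.

By Lemma 5(i), the subsets of the moves give distinct codewords. Each has an additional displacement $v_T$ on $T$, with $|v_T|^2\le8s^2b$. This lowers its log-likelihood by at most $|Z_T|^2/2+8s^2b$. So the reciprocal of the posterior probability of $x$ is at least
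$$e^{-|Z_T|^2/2-8s^2b}\prod_{i=1}^p(1+e^{\Lambda_i}).$$
Since $b\le\ln^2t$, this tends to infinity in probability.

By geometric uniformity, the same holds for every transmitted word. The probability of correct decoding is at most $1/4$ plus the probability that this posterior exceeds $1/4$. For large $t$, this contradicts $\mathrm{FER}\le1/2$. ∎

### F. Converse in Theorem 1

Choose $0<\epsilon<1/10$, then a large $s$, and then $b_0$ large in terms of both. Consider a code $Hx$ whose FER is so small that, by (1), $d_{\min}^2\ge120s^2b_0$. Put $\alpha=\frac12\ln(s/\ln s)+\lambda$.

Apply Theorem 3 with $t_0=15$. We claim that every component $V$, of dimension $m$, satisfies
$$\mathcal I(Gx_V)\le m\big(\alpha-\tfrac12+O(\epsilon)\big)+\frac{|x_V|^2}{2s},\tag{7}$$
with an absolute implied constant. Summing gives $\mathcal I(Hx)\le n(\alpha+O(\epsilon))$, and (2) then completes the proof.

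For $m\le d$, (7) follows from (3), because $d$ does not depend on $s$. For $|x_V|^2\ge s^2m$, it follows from Lemma 1(b). So let $V$ be a wreath component with $|x_V|^2<s^2m$.

*Short blocks: $b\le b_0$.* At most $t/10$ blocks have energy at least $d_{\min}^2/12$. The stabilizer of this set of blocks has index at most $2^t$. By Lemma 3, its orbit lies in dimension at most $(t/10+2)b\le m/2$. Hence
$$\mathcal I(Gx_V)\le t\ln2+\frac m4\ln\Big(1+\frac{2|x_V|^2}m\Big)\le m+\frac m4\ln s+\frac{|x_V|^2}{2s},$$
which implies (7).

*Long blocks: $b>b_0$.* Now $t\ge e^{\sqrt{b_0}}$ is large, so Lemma 6 applies. Put $L_S=K\wr\mathrm{Sym}(S)$ and $x_S=(x_j)_{j\in S}$. We make three reductions using Lemma 1.

1. Pass to the stabilizer of $T$, of index at most $t^2$, and bound the part on $T$ by a ball.
2. Replace the factor $(k,\dots,k)$ in Lemma 5(ii) by a point of an operator-norm net of $O(b)$ with mesh $1/|x_V|$. The net has at most $(1+2|x_V|)^{b^2}$ points, and Lemma 1(c) applies.
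3. Pass to the stabilizer of $S$ in $L$, of index at most $t^{2t^{1-\epsilon}}$, and bound the part outside $S$ by a ball.

The total cost is $O_s(t^{1-\epsilon}\ln^5t)$, so
$$\mathcal I(Gx_V)\le\mathcal I(\sqrt2L_Sx_S)+\epsilon m.\tag{8}$$
Also $tb\le m+b$ and $b\ln s\le\epsilon m$. We may therefore replace $tb$ by $m$ in the bounds below.

Suppose first that $\ln t\le(\frac14-\epsilon)b\ln s$. For $j\in S$, the orbit $Kx_j$ has squared minimum distance at least $D\ge\sqrt b$. Applying (5) in dimension $b$ gives
$$\mathcal I(\sqrt2L_Sx_S)\le t\ln t+\sum_{j\in S}\mathcal I(\sqrt2Kx_j)\le tb\big((\tfrac12-\epsilon)\ln s+c_0\big)+\frac{|x_V|^2}{2s}.$$
Together with (8), this implies (7) for large $s$.

Otherwise $D\ge(1-6\epsilon)b\ln s$. Put $\mathcal B=\bigcup_{j\in S}Kx_j$ and $\Theta=\sum_{v\in\mathcal B}e^{-|v|^2/(2s)}$. Every point of $L_Sx_S$ lies in $\mathcal B^S$ and has energy at most $|x_V|^2$. Hence
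$$\mathcal I(\sqrt2L_Sx_S)\le\ln|L_Sx_S|\le|S|\ln\Theta+\frac{|x_V|^2}{2s}.$$

If $\xi$ is exponential with mean one, then $\Theta=\mathbf E\,|\{v\in\mathcal B:|v|^2\le2s\xi\}|$. Lemma 2 and the triangle inequality in $L^b$ give
$$\Theta\le e\,2^b\Delta_b\Big(1+\sqrt{2s/D}\;\Gamma(b/2+1)^{1/b}\Big)^b .$$
Since $\Gamma(b/2+1)^{1/b}\sim\sqrt{b/(2e)}$ and $b>b_0$,
$$\frac1b\ln\Theta\le\lambda+\frac12\ln\frac{s}{e\ln s}+O(\epsilon)=\alpha-\frac12+O(\epsilon).$$
This proves (7), and hence Theorem 1. ∎

## V. Proof of the Structure Theorem

### A. Elements of Small Support

We use the following observation several times.

(†) Let $\phi:N\to\mathrm{Sym}_t$, with $t\ge5$, have image containing $\mathrm{Alt}_t$. If $N_1,\dots,N_r$ are normal subgroups of $N$ with nontrivial images, then $\phi(\bigcap_iN_i)\supseteq\mathrm{Alt}_t$.

Indeed, each image contains the perfect group $\mathrm{Alt}_t$, and the intersection contains the iterated commutator of the $N_i$.

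**Lemma 7.** Let a finite group act isometrically on $W_1\oplus\dots\oplus W_t$, permuting the blocks and inducing at least $\mathrm{Alt}_t$. Suppose $\dim W_j=b\le\ln^2t$ and $t$ is large. Then every 3-cycle is induced by an element that acts trivially on the other blocks.

*Proof:* Let $T$ be a set of $\lfloor t/2\rfloor$ blocks, and let $N$ be the preimage of $\mathrm{Alt}(T)$. For $j\notin T$, the kernel of $N$ on $W_j$ has nontrivial image in $\mathrm{Alt}(T)$. This follows from F1, since $|\mathrm{Alt}(T)|>J(b)$. By (†), every element of $\mathrm{Alt}(T)$ has a lift that acts trivially outside $T$.

Take two such sets meeting only in block $i$, and corresponding lifts $g,g'$ that send $i$ to $j$ and to $l$. Then $gg'g^{-1}g'^{-1}$ cycles $i,j,l$ and acts trivially elsewhere. ∎

### B. Proof of Theorem 3

Put $\eta=\epsilon/2$. For $G\le H$, let $m_i$ be the dimensions of the irreducible constituents of $\mathbb C^n$. Choose $G$ to maximize
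$$\eta\sum_i\frac{m_i}{\ln(em_i)}-\ln[H:G].$$
Comparison with $H$ gives $[H:G]\le e^{\eta n}$.

Splitting a constituent never lowers the sum. So if $G'\le G$ splits some constituents into pieces of dimensions at most $b_i$, maximality gives
$$\ln[G:G']\ge\eta\sum_i\frac{m_i\ln(m_i/b_i)}{\ln(eb_i)\ln(em_i)},\tag{9}$$
where the sum is over those constituents. Let $d_0$ be large in terms of $\eta$. We make conjugate choices for conjugate pairs of constituents.

*Step 1: large constituents.* Let $U$ be a constituent of dimension $m>d_0$.

If $U$ is imprimitive, choose a system of $t\ge2$ blocks with $t$ minimal. The blocks are orthogonal [9, Lemma 2.2], and the action $\phi$ on them is primitive. Applied to $\ker\phi$, (9) gives $\ln|\phi(G)|\ge\eta m\ln t/\ln^2(em)$. By F2, $\phi(G)\supseteq\mathrm{Alt}_t$.

If $U$ is primitive, apply (9) to the subgroup that acts on it by scalars. By F3, the image of $G$ has a normal subgroup $\mathrm{Alt}_t$ with $t=\Omega(m/\ln^4m)$. Conjugation defines $\phi:G\to\mathrm{Sym}_t$. By Clifford's theorem and F4, $U$ restricts to a multiple of the standard representation $E\subset\mathbb C^t$. Thus
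$$U\cong E\otimes U_0\subset\mathbb C^t\otimes U_0,\qquad U_0=\mathrm{Hom}_{\mathrm{Alt}_t}(E,U).$$

In both cases, $U$ embeds in a sum of $t$ permuted blocks. Its dimension is $t$ or $t-1$ times the block dimension.

*Step 2: block dimensions.* Consider any set of large constituents that share $t$ and $\ker\phi$. Let $b$ be the sum of their block dimensions. The kernel has index at most $t!$, so (9) yields
$$\eta b\le4\ln(eb)\ln(etb).$$
If $b>\ln^2t$, this bounds both $b$ and $t$ in terms of $\eta$, which contradicts $tb>d_0$. Hence $b\le\ln^2t$, and $t$ is large.

In particular, by F4 the kernel determines $t$, and it determines $\phi$ up to relabelling. Group the large constituents into *classes* according to their kernels, and add corresponding blocks within each class.

*Step 3: real blocks.* Consider a real irreducible summand. If its complexification is $U\oplus\bar U$, it is $U$ regarded as a real space, and nothing is needed. If its complexification is $U$ and is primitive, the construction in Step 1 works over $\mathbb R$.

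In the remaining case, let $P_j$ be the projection on the complex block $W_j$. By Lemma 7, some subgroup is transitive on blocks $3,\dots,t$ and trivial on $W_1\oplus W_2$. Its fixed space has dimension at most $3b$ and is closed under conjugation. Therefore $W_1\oplus W_2$ meets its conjugate in dimension at least $b$, and
$$\mathrm{tr}\,(P_1+P_2)(\bar P_1+\bar P_2)\ge b.$$

By Schur's lemma, $\sum_jP_j\bar P_j$ is a scalar $a$, so $P_j\bar P_j=aP_j$. If $a=0$, double transitivity makes the trace above equal to $2b/(t-1)<b$. Thus $a\ne0$, which forces $W_j=\bar W_j$.

Each class $c$ now gives a real subspace $V_c$ with real blocks and parameters $t_c,b_c,\phi_c$.

*Step 4: isolating the classes.* Choose $t_1\ge t_0$ with $t_1!/2>J(2d_0)$, and put $d=\max(2d_0,t_1^2)$. Classes with $t_c\le t_1$ have dimension at most $d$.

Let $t_c>t_1$. If the kernel of $G$ on $V_c^\perp$ has nontrivial image under $\phi_c$, then Lemma 7 shows that $V_c$ is a wreath component. Otherwise, by (†), $\phi_c$ factors through the action on one other summand. By F1 and the choice of $t_1$, that summand is another class $c'$. We *charge* $c$ to $c'$.

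Fix $c'$. Put $B=\ker\phi_{c'}$, and let $B_j$ be the kernel of $B$ on the $j$th block of $c'$. Kernels of distinct classes are incomparable, since proper quotients of $\mathrm{Alt}_t$ and $\mathrm{Sym}_t$ have order at most two. So $\phi_c(B)\supseteq\mathrm{Alt}_{t_c}$ for each $c$ charged to $c'$.

For such a $c$, the map $\phi_c$ kills $\bigcap_jB_j$. By (†) it kills some $B_j$, and by conjugacy it kills $B_1$. By (†) again, the joint image of $B$ under all these maps contains $\prod_c\mathrm{Alt}_{t_c}$. This image is a quotient of $B/B_1\le O(b_{c'})$, so F1 gives
$$\prod_c(t_c!/2)\le J(b_{c'}).$$

The classes charged to $c'$ therefore have total dimension at most $\sum_ct_c^2\le\ln^2J(b_{c'})$. By F1, we can make $G$ Abelian on their sum by passing to the preimage of an Abelian subgroup. The logarithm of its index is bounded by a polynomial in $\ln t_{c'}$, so it is at most $\eta\dim V_{c'}$ when $d_0$ is large.

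Doing this for every $c'$ costs index at most $e^{\eta n}$, and the charged classes split into lines and planes. The local 3-cycles of the wreath components survive, because they act trivially on the charged classes. The total index is at most $e^{\epsilon n}$. ∎

## VI. Conclusions

At high SNR, the best rate of finite GU codes with vanishing FER is $\frac12\ln(s/\ln s)+\lambda+o(1)$. Finding the numerical value of the constant is thus equivalent to finding the sphere-packing exponent. With exponentially small FER, as in the coding theorem of [1], no finite group improves on PSK by more than $o(1)$. We have not quantified the $o(1)$ terms, and the theorems make no claim about moderate SNR.
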